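# SPARSE ESTIMATION AND OUTLIER REJECTION AT A CONSTANT RATE WITH ANY INCOHERENT DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\ell_1$ relaxation is known to correct a constant fraction of outliers when the design is Gaussian. For deterministic incoherent designs, the general guarantees stop a logarithmic factor short of this, even when the support and the signs are random. We remove the logarithm and the assumption on the signs. For every dictionary with bounded norm and polylogarithmically small coherence, a random support of linear size has the null space property with high probability. Consequently, $\ell_1$ minimization separates linearly many spikes and sines, and every polynomially incoherent $m\times n$ tight frame reaches the sparsity order $m/\log(2n/m)$ of Gaussian matrices. In regression with a balanced incoherent design, $O(p)$ measurements suffice to reject any fixed fraction below one half of randomly placed outliers. We also give conditions under which relaxation followed by refitting attains the Cramér-Rao Lower Bound (CRLB), from linear or from repeated one-bit measurements.

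***Index Terms***— Sparsity, outlier rejection, deterministic designs, null space property, Cramér-Rao lower bound.

## 1. INTRODUCTION

A regression model can be protected against gross errors by giving each measurement its own error variable and requiring these variables to be sparse. Tsakonas *et al.* [1] studied this idea in the linear model

$$\mathbf r=\mathbf D^{\mathrm T}\mathbf w+\mathbf o+\mathbf e\qquad\textbf{(M1)}$$

and in its one-bit version $\mathbf y=\mathrm{sign}(\mathbf r)$ **(M2)**. Here $\mathbf D\in\mathbb R^{p\times N}$ is a given design, $\mathbf o$ holds the outliers and $\mathbf e$ is noise. With $\mathbf Q=[\mathbf D^{\mathrm T}\ \mathbf I]$ and $\mathbf x=(\mathbf w,\mathbf o)$, both are sparse estimation problems. Building on [2], they showed that the CRLB is that of an oracle who knows the support. In simulations with a Gaussian design and 1% of outliers at random positions, $\ell_1$ relaxation followed by refitting came close to this bound.

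Their bound holds for fixed designs, and in their main application, preference measurement, the design is often a deterministic orthogonal array. Does the relaxation still reject a fixed percentage of outliers as such a design grows? Worst-case theory cannot answer this. For a Walsh-Hadamard design, $\mathbf Q$ has null vectors with $O(\sqrt N)$ non-zeros, so the spark condition of [1] covers only $O(\sqrt N)$ outliers. We prove that the answer is yes for every incoherent design, when the positions are random and the values are arbitrary. Two lines of earlier work bear on the question.

***Deterministic dictionaries:*** Gaussian $m\times n$ matrices permit recovery at sparsity of order $m/\log(2n/m)$ [3], [4]. For spikes and sines, Candès and Romberg [5] reached order $n/\log n$ with random support and signs. Tropp [6] and Candès and Plan [7] treated general incoherent dictionaries, for which the guarantee is of order $n/(\|\mathbf Q\|^2\log n)$. Random sets of linearly many spikes and sines are linearly independent [8], but this does not imply $\ell_1$ recovery. Experiments show Gaussian-like thresholds for many deterministic frames [9]. The universality theorem of [10] describes the limiting error of strongly convex programs for such frames, rather than exact recovery. Linear sparsity on random supports has been obtained for special sparse matrices [11] and recently for subsampled unitary matrices [12]. To our knowledge, it has not been derived from coherence and norm alone.

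***Randomly placed outliers:*** Dense errors can be corrected for certain Gaussian designs [13]. For designs drawn from any distribution in general position, [14] tolerates any fixed fraction below one half using $\tilde O(p^3)$ measurements. The sampling argument of Talagrand [15] works from order $p\log p$ measurements when the leverages are balanced. For arbitrary designs and random supports, [16] bounds the prediction error, with a sample size polynomial in the sparsity.

Our proof begins with symmetrization and contraction, as in [15]. The logarithm then enters through a maximum over all coordinates. The new step shows that null vectors cannot concentrate on the few coordinates responsible for this maximum, because their level sets lie in a small family of small sets. To construct the family we combine Maurey's empirical method, used for restricted isometries in [17], [18], [19], with the idea of locating a set from a small sample of it, which is familiar from graph containers [20].

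Below, $\lesssim$ hides absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $n\ge3$.

## 2. RECOVERY & CRLB FOR MODEL M1

Let $\mathbf Q\in\mathbb C^{m\times n}$ have linearly dependent columns of unit norm. Let $\Lambda\ge\|\mathbf Q\|^2$, and let $\mu$ be the coherence, i.e., the largest modulus of an inner product between distinct columns. The random set $S$ contains each index independently with probability $\tau$, and $k=\tau n$. The vector $\boldsymbol\xi$ has independent uniform signs on $S$ and zeros elsewhere.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\tau<1$, $0<\eta\le1/2$ and $\alpha=\tau\eta/\Lambda$, and assume that*

$$\tau(\Lambda-1)\log(1/\alpha)\le c_0\eta^2,\qquad \mu\le(\alpha/\log n)^{C_0}.\tag{1}$$

*Then each of the following holds with probability at least $1-n^{-2}$:*

$$\|\mathbf h_S\|_1\le(\tau+\eta)\|\mathbf h\|_1+25\sqrt k\,\|\mathbf Q\mathbf h\|\quad\text{for all }\mathbf h\in\mathbb C^n,\tag{2}$$

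$$|\langle\boldsymbol\xi,\mathbf h\rangle|\le\eta\|\mathbf h\|_1\quad\text{for all }\mathbf h\in\ker\mathbf Q.\tag{3}$$

The first condition in (1) does not involve $n$, so $\tau$ may stay constant as the problem grows. The theorem and the next three corollaries are proved in Section 5.

**Corollary 1.** *For every $\gamma>0$ there is $c_\gamma>0$ such that the following holds for large $n$. Suppose that $\mu\le n^{-\gamma}$, let $\Lambda=\|\mathbf Q\|^2$, and draw a support uniformly among the sets of a given size at most*

$$c_\gamma\,\frac{n}{\Lambda\log 2\Lambda}.$$

*With probability at least $1-2n^{-2}$, every $\mathbf x$ on this support is the unique minimizer of $\|\mathbf z\|_1$ subject to $\mathbf Q\mathbf z=\mathbf Q\mathbf x$.*

For a tight frame $\Lambda=n/m$, which gives the Gaussian order $m/\log(2n/m)$. Spikes and sines, spikes and Walsh functions, and equiangular tight frames of redundancy two all have $\Lambda=2$ and $\mu\lesssim n^{-1/2}$. For these the sparsity is linear in $n$.

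Consider next (M1) with no sparsity assumed on $\mathbf w$. Let $\mathbf D$ have rank $p$ and columns $\mathbf d_i$, let $\mathbf H$ be the orthogonal projection onto the range of $\mathbf D^{\mathrm T}$, and set $\omega_i=\sqrt{1-H_{ii}}$. Let $\hat{\mathbf w}$ minimize $\sum_i\omega_i|r_i-\mathbf d_i^{\mathrm T}\mathbf w|$.

**Corollary 2.** *Fix $R<1$ and $\tau<1/2$, put $\Delta=1-2\tau$, and assume that*

$$\frac{\tau R}{1-R}\log\frac4{\tau\Delta(1-R)}\le\frac{c_0\Delta^2}{16}.\tag{4}$$

*Suppose that $H_{ii}\le R$, that $|H_{ij}|\le(\log N)^{-C_0-1}$ for $i\ne j$, and that $N$ is large. With probability at least $1-2N^{-2}$ over $S\subseteq[N]$,*

$$\sum_i\omega_i|\mathbf d_i^{\mathrm T}(\hat{\mathbf w}-\mathbf w)|\le\frac4\Delta\|\mathbf e\|_1$$

*for all $\mathbf w$, all $\mathbf e$ and all $\mathbf o$ supported on $S$. For outliers with $\mathrm{sign}(\mathbf o)=\boldsymbol\xi$, the same statement holds with any $\tau<1$ and $\Delta=1-\tau$.*

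A balanced design has $R=p/N$. Every rate $R<1$ satisfies (4) for some constant $\tau>0$. Conversely, every $\tau<1/2$ satisfies (4) once $N/p$ exceeds a constant. So the tolerance of nearly one half, which [1] obtains for identifiability, is reached here by a linear program.

We return to the case where $\mathbf w$ and $\mathbf o$ are both sparse. Normalize the rows of $\mathbf D$, so that $\mathbf Q=[\mathbf D^{\mathrm T}\ \mathbf I]$ has unit columns. Any orthogonal two-level design then has $\Lambda=2$ and $\mu=N^{-1/2}$.

**Corollary 3.** *Let $\mathbf Q$ be real, and let (1) hold with $\eta=1/16$ and $\tau\le1/16$. Let $\mathbf r=\mathbf Q\mathbf x+\mathbf e$ with $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Let $\hat{\mathbf x}$ minimize $\frac12\|\mathbf r-\mathbf Q\mathbf z\|^2+\lambda\|\mathbf z\|_1$, where $\lambda=C\sigma\sqrt{\log(n/k)}$ for a large absolute constant $C$. With probability at least $1-2n^{-2}$, for all $\mathbf x$ supported on $S$,*

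$$\|\mathbf Q(\hat{\mathbf x}-\mathbf x)\|^2\lesssim\sigma^2k\log(n/k),\qquad\|\hat{\mathbf x}-\mathbf x\|_1\lesssim\lambda k,\qquad\|\hat{\mathbf x}-\mathbf x\|_\infty\lesssim\lambda(\sqrt k+\mu k).$$

Least squares on the known set $S$ has mean prediction error $\sigma^2|S|$. At constant $\tau$ the relaxation is therefore within a constant factor of this oracle, whatever the amplitudes. If the non-zero amplitudes exceed twice the last bound, thresholding at that bound finds the support. Refitting then returns exactly the oracle estimator, whose covariance is the CRLB [1], [2].

Some decay of the coherence is necessary. Let $\mathbf Q$ be block diagonal, each block consisting of the $b$ vertices of a regular simplex in $\mathbb R^{b-1}$. Then $\mu=1/(b-1)$ and $\|\mathbf Q\|^2=1+\mu$. For fixed $\tau$ and $b=\lfloor\log n/(2\log(1/\tau))\rfloor$, the set $S$ contains a whole block with probability tending to one, and the indicator of that block is a null vector. A small perturbation gives $\mathbf Q$ full spark while leaving a null vector with most of its mass on $S$. Thus the coherence condition has the right form, up to the power of the logarithm. We do not determine the best power, nor the exact thresholds observed in [9].

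## 3. EXTENSION TO MODEL M2

For the one-bit model our result needs repeated measurements. Suppose that each row is measured $M$ times, with the same outlier $o_i$ and independent $\mathcal N(0,\sigma^2)$ noise. This describes a questionnaire with some faulty questions, put to $M$ respondents. As in [1], the parameters are bounded, say $\|\mathbf Q\mathbf x\|_\infty\le B\sigma$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $f_i$ be the frequency of $+1$ in row $i$, clipped to $[\Phi(-B),\Phi(B)]$, and put $\tilde r_i=\sigma\Phi^{-1}(f_i)$. Let $\hat{\mathbf x}$ minimize $\|\mathbf z\|_1+100\sqrt k\,\|\tilde{\mathbf r}-\mathbf Q\mathbf z\|$.

**Corollary 4.** *Suppose that $S$ satisfies (2) with $\tau+\eta\le1/8$, and that $\mathbf x$ is supported on $S$. Then*

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_1\le\frac{134\,\sigma}{\phi(B)}\sqrt{\frac{kN}M}.$$

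*As $M\to\infty$, the Maximum Likelihood estimate on the coordinates with $|\hat x_j|>M^{-1/4}$ is asymptotically normal, with covariance given by the oracle CRLB.*

*Proof.* Put $\mathbf h=\hat{\mathbf x}-\mathbf x$. Optimality and the triangle inequality give

$$\|\mathbf h\|_1-2\|\mathbf h_S\|_1+100\sqrt k\,\|\mathbf Q\mathbf h\|\le200\sqrt k\,\|\tilde{\mathbf r}-\mathbf Q\mathbf x\|.$$

By (2), the left side is at least $\frac34\|\mathbf h\|_1$. Each frequency has variance at most $1/(4M)$, and $\Phi^{-1}$ is $1/\phi(B)$-Lipschitz on the clipping interval. This proves the bound. It follows that thresholding finds the support with probability tending to one. By (2), the columns in $S$ are independent, so the refit is a regular probit estimate and is asymptotically efficient [21]. □

At constant $\tau$, the error per non-zero coordinate is thus $O(\sigma/\sqrt M)$, uniformly in the dimension.

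## 4. LEVEL SET PROPERTIES

Put $\boldsymbol\Gamma=\mathbf I-\mathbf Q^*\mathbf Q$, so that $\mathbf h=\boldsymbol\Gamma\mathbf h+\mathbf Q^*\mathbf Q\mathbf h$. This matrix is Hermitian, and

$$\|\boldsymbol\Gamma\|\le\Lambda,\qquad|\Gamma_{jb}|\le\mu,\qquad\sum_b|\Gamma_{jb}|^2\le\Lambda-1.$$

It has the eigenvalue 1, so $\mu\ge1/n$.

We first approximate $\boldsymbol\Gamma\mathbf s$ for sparse vectors with entries in $\mathcal A=\{0,\pm1\}+\mathrm i\{0,\pm1\}$. Listing a $t$-sparse vector takes about $t\log(n/t)$ bits. The next lemma needs no logarithm of $n$.

**Lemma 1.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\delta\le c_1/\Lambda$ and $\mu\le(\delta/\log n)^{128}$. For every integer $t\ge0$ there are two families of pairs $(F,\mathbf v)$, with $F\subseteq[n]$ and $\mathbf v\in\mathbb C^n$:*

*(a) one of at most $e^{\delta t}$ pairs, all with $|F|\le\delta^{-128}t$;*

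*(b) one of at most $\delta^{-128t}$ pairs, all with $F=\emptyset$.*

*For every $t$-sparse $\mathbf s\in\mathcal A^n$, each family contains a pair such that $|(\boldsymbol\Gamma\mathbf s-\mathbf v)_j|>\delta$ for at most $\delta t$ indices $j\notin F$.*

*Proof.* Assume $t\ge1$. Let $G_{jb}=|\Gamma_{jb}|^2$ and $\mathbf K=\mathbf G^2$. Both matrices are symmetric and non-negative. Their row sums are at most $\Lambda$ and $\Lambda^2$, and their entries are at most $\mu^2$ and $\mu^2\Lambda$.

Put $\rho_i=2^{-i}\delta^{16}$, and let $I\ge1$ be the first index with $\rho_I\le\rho_0/\log^2n$. The hypotheses give

$$\rho_I^4\ge8\mu^2\Lambda\log(4n).\tag{5}$$

Let $B$ be the support of $\mathbf s$ and $\mathbf u=\mathbf K\mathbf 1_B$. Partition $B$ into

$$B_0=\{u_b>\rho_1^3\},\qquad B_i=\{\rho_{i+1}^3<u_b\le\rho_i^3\}\quad(0<i<I),\qquad B_I=\{u_b\le\rho_I^3\}.$$

An index with large $u_b$ will be cheap to locate, while an index with small $u_b$ can be sampled at a low rate.

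*Step 1: locating the classes.* Form $B'\subseteq B$ by keeping each index independently with probability $\rho_I$, and put $\hat{\mathbf u}=\mathbf K\mathbf 1_{B'}/\rho_I$. If $u_b>\rho_I^3$, the Chernoff bound and (5) give

$$\Pr[\hat u_b\le u_b/2]\le\exp\!\big(-\rho_Iu_b/(8\mu^2\Lambda)\big)\le1/(4n).$$

Also $|B'|\le2\rho_It$ with probability at least $1/2$. Fix a $B'$ of at most this size for which $\hat u_b>u_b/2$ whenever $u_b>\rho_I^3$.

Then $\|\hat{\mathbf u}\|_1\le2\Lambda^2t$. For $i<I$, the set $W_i=\{b:\hat u_b>\rho_{i+1}^3/2\}$ contains $B_i$, and

$$|W_i|\le32\Lambda^2t/\rho_i^3\le t/\rho_i^4.$$

Define $F=\{j:(\mathbf G\mathbf 1_{W_0})_j>\rho_0^3\}$. Then $|F|\le\Lambda|W_0|/\rho_0^3\le\delta^{-128}t$. The sets $W_i$ and $F$ are determined by $B'$.

*Step 2: sampling.* Write $\rho(b)=\rho_i$ for $b\in B_i$. Keep each $b\in B$ independently with probability $\rho(b)$. Let $\tilde s_b=s_b/\rho(b)$ for kept indices and $\tilde s_b=0$ otherwise, and set $\mathbf v=\boldsymbol\Gamma\tilde{\mathbf s}$.

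Each $Z_j=(\mathbf v-\boldsymbol\Gamma\mathbf s)_j$ is a sum of independent centered variables. Since $|s_b|^2\le2$,

$$\mathbb E|Z_j|^4\le12(V_j+V_j')^2+4\sum_{b\in B}\frac{G_{jb}^2}{\rho(b)^3},\qquad V_j=\sum_{b\in B_0}\frac{G_{jb}}{\rho_0},\quad V_j'=\sum_{b\in B\setminus B_0}\frac{G_{jb}}{\rho(b)}.$$

For $j\notin F$ we have $V_j\le\rho_0^2$, and $\sum_jV_j\le\Lambda t/\rho_0$. Hence $\sum_{j\notin F}V_j^2\le\Lambda\rho_0t$. By the symmetry of $\mathbf K$,

$$\sum_jV_j'^2=\sum_{b,b'\in B\setminus B_0}\frac{K_{bb'}}{\rho(b)\rho(b')}\le\sum_{b\in B\setminus B_0}\frac{u_b}{\rho(b)^2}\le\rho_0t.$$

By (5), the last term in the fourth moment bound sums over $j$ to at most $4\mu^2\Lambda t/\rho_I^3\le\rho_0t$. Altogether $\sum_{j\notin F}\mathbb E|Z_j|^4\le49\Lambda\rho_0t$.

By Markov's inequality, the probability that more than $\delta t$ indices $j\notin F$ have $|Z_j|>\delta$ is at most $49\Lambda\delta^{11}$. The probability that more than $\sqrt{\rho_i}\,t$ indices are kept from $B_i$ is at most $\sqrt{\rho_i}$. For small $c_1$ these probabilities sum to less than one. Fix an outcome that avoids all these events.

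*Step 3: counting.* The pair $(F,\mathbf v)$ is determined by $B'$ and by the kept indices of each class, each labelled with one of the eight non-zero values of $\mathcal A$.

There are at most $(n+1)^{2\rho_It}$ choices of $B'$, and at most $(9n)^{\sqrt{\rho_I}\,t}$ choices for class $I$. For $0<a\le L$, a set of size at most $L$ has at most $(8eL/a)^a$ labelled subsets of size at most $a$. So, given $B'$, class $i<I$ has at most $(8e\rho_i^{-9/2})^{\sqrt{\rho_i}\,t}$ choices. The logarithm of the product is $\lesssim t\sqrt{\rho_0}\log(1/\rho_0)$, and hence at most $\delta t$ for small $c_1$. This proves (a).

For (b), take $F=\emptyset$ and $\tilde s_b=s_b$ on all of $B_0$. The terms $V_j$ disappear, and the count grows by a factor of at most $(8e\rho_0^{-4})^t$. □

To pass to arbitrary vectors, we measure their size with the increasing function $\psi(x)=\min(x^{3/2},x^{1/2})$. It satisfies

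$$\int_0^\infty\psi(x/\nu)\,d\nu=4x.\tag{6}$$

This is what will let us sum over all amplitude levels without losing a logarithm.

**Lemma 2.** *There are absolute constants $c_2>0$ and $C_2\ge1$ with the following property. Let $0<\delta\le c_2/\Lambda$ and $\mu\le(\delta/\log n)^{C_2}$. For every integer $T\ge1$ there is a family $\mathcal F(T,\delta)$ of at most $e^{\delta T}$ sets, each of size at most $\delta^{-C_2}T$, such that whenever*

$$\sum_b\psi(|h_b|)\le T\qquad\text{and}\qquad\#\{j:|(\boldsymbol\Gamma\mathbf h)_j|>1/3\}\le T,\tag{7}$$

*some $F\in\mathcal F(T,\delta)$ contains all but at most $\delta T$ of the indices with $|(\boldsymbol\Gamma\mathbf h)_j|>1$.*

*Proof.* Expand the absolute values of the real and imaginary parts in binary, and attach their signs to the digits. This gives $\mathbf h=\sum_{l\in\mathbb Z}2^l\mathbf s_l$ with $\mathbf s_l\in\mathcal A^n$. A non-zero entry of $\mathbf s_l$ at $b$ forces $|h_b|\ge2^l$. So $\mathbf s_l$ is $t_l$-sparse, where $t_l=\lfloor T/\psi(2^l)\rfloor$.

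Choose the integer $L$ so that $\beta=2^{-L}\in(\delta^{10}/2,\delta^{10}]$, and put $L'=\lceil2\log_2(\beta^{-1}\log n)\rceil$. We treat four ranges of $l$. The *cost* of a range is the logarithm of the number of choices it requires.

* For $l<-L$ we discard the digits. Their sum $\mathbf g$ has $|g_b|\le\min(|h_b|,2\beta)$, so $\|\mathbf g\|^2\le\sqrt{2\beta}\,T$. Hence $|(\boldsymbol\Gamma\mathbf g)_j|>1/6$ for at most $36\Lambda^2\sqrt{2\beta}\,T\lesssim\delta^3T$ indices.
* For $|l|\le L$ we take a pair $(F_l,\mathbf v_l)$ from Lemma 1(a), with accuracy $\beta^3$. Since $t_l\le\beta^{-3/2}T$, the total cost and the total number of exceptional indices are $\lesssim L\beta^{3/2}T$.
* For $L<l\le L'$ we take $\mathbf v_l$ from Lemma 1(b), with accuracy $8^{-l}$. The cost is $\lesssim\sum_{l>L}l\,2^{-l/2}T\lesssim L\sqrt\beta\,T$, and there are at most $\beta^3T$ exceptional indices.
* For $l>L'$ we list $\mathbf s_l$ and set $\mathbf v_l=\boldsymbol\Gamma\mathbf s_l$. The cost is at most $\sum_{l>L'}t_l\log(9n)\lesssim\beta T$.

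Every accuracy used is at least $(\beta/\log n)^6/8$, so Lemma 1 applies if $C_2$ is large. For small $c_2$, the total cost is at most $\delta T$, and so is the size of the set $X$ of all exceptional indices.

Put $F'=\bigcup_{|l|\le L}F_l$ and $\mathbf v=\sum_{l\ge-L}2^l\mathbf v_l$. Outside $F'\cup X$,

$$|(\boldsymbol\Gamma\mathbf h-\mathbf v)_j|\le1/6+3\beta^2\le1/3.$$

Therefore $F=F'\cup\{j:|v_j|>2/3\}$ contains every $j\notin X$ with $|(\boldsymbol\Gamma\mathbf h)_j|>1$. Moreover, every $j\in F\setminus(F'\cup X)$ has $|(\boldsymbol\Gamma\mathbf h)_j|>1/3$. So $|F|\le|F'|+2T\le\delta^{-C_2}T$ for large $C_2$. The sets $F$ that arise in this way form the required family. □

The next lemma replaces Hölder's inequality. It allows us to treat a random vector as bounded even though a small constant fraction of its coordinates may be large.

**Lemma 3.** *There is an absolute constant $C_3$ such that the following holds whenever $C_0$ is a sufficiently large absolute constant. Let $\alpha\le\min(1/2,1/\Lambda)$ and $\mu\le(\alpha/\log n)^{C_0}$. Let $\mathbf Y=\mathbf A\boldsymbol\zeta\in\mathbb C^n$, where $\|\mathbf A\|\le100/\alpha$ and the coordinates of $\boldsymbol\zeta$ are independent and either all in $[-1,1]$ or all standard normal. Assume that*

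$$\Pr[|Y_j|>x]\le\alpha^{C_3x}\qquad\text{for all }j\text{ and all }x\ge1.\tag{8}$$

*Then, with probability at least $1-n^{-2}$,*

$$\sum_j|Y_j||h_j|\le2\|\mathbf h\|_1+\alpha\sqrt n\,\|\mathbf Q\mathbf h\|\qquad\text{for all }\mathbf h\in\mathbb C^n.\tag{9}$$

*Proof.* Let $\delta=\alpha^{C_4}$, where $C_4\ge10$ is a large constant fixed at the end, and let $C_3=C_4(C_2+1)$. The constants hidden in $\lesssim$ do not depend on $C_4$. Put $\delta_i=2^{-i}\delta$, and let $I$ be the first index with $\delta_I\le\delta/\log n$. For large $C_0$, Lemma 2 applies to $\delta_0,\dots,\delta_I$, and $1/n\le\mu\le\delta/\log n$.

Let $z_j=(|Y_j|-1)_+$. Integrating (8) gives

$$\mathbb Ez_j\le\delta^{C_2+1},\qquad\mathbb Ez_j^2\le\delta,\qquad\mathbb Ee^{z_j}\le2.$$

We use the standard fact that every convex $\ell$-Lipschitz function $f$ satisfies

$$\Pr[f(\boldsymbol\zeta)>\mathbb Ef(\boldsymbol\zeta)+x]\le e^{-x^2/(8\ell^2)};\tag{10}$$

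see [22, Theorems 5.6 and 6.10].

*Step 1: a good event.* For a set $F$ and $a>0$, let $\Psi(F,a)$ be the largest sum of at most $a$ of the numbers $z_j$, $j\in F$. It is a convex function of $\boldsymbol\zeta$ with Lipschitz constant at most $100\sqrt a/\alpha$.

For $F\in\mathcal F(T,\delta_0)$ we have $\mathbb E\Psi(F,T)\le|F|\delta^{C_2+1}\le\delta T$. The inequality $z_j\le x+e^{z_j-x}$ gives $\mathbb E\Psi(F,a)\le ax+2|F|e^{-x}$ for every $x\ge0$. For $F\in\mathcal F(T,\delta_i)$, the choice $x=(C_2+1)\log(1/\delta_i)$ yields $\mathbb E\Psi(F,2\delta_iT)\lesssim\delta_iT\log(1/\delta_i)$.

Apply (10) and a union bound. With probability at least $1-n^{-4}$, for all $T\le n$ and $1\le i\le I$,

$$\Psi(F,T)\lesssim\delta T+\alpha^{-1}\sqrt{T(\delta T+\log n)}\qquad(F\in\mathcal F(T,\delta_0)),$$

$$\Psi(F,2\delta_iT)\lesssim\delta_iT\log(1/\delta_i)+\alpha^{-1}\sqrt{\delta_iT(\delta_iT+\log n)}\qquad(F\in\mathcal F(T,\delta_i)).$$

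Outside a further event of probability at most $3n^{-4}$, we also have

$$\|\mathbf z\|_\infty\le5\log n,\qquad\|\mathbf z\|\lesssim\alpha^{-1}\sqrt{\delta n}.\tag{11}$$

The first bound follows from $\mathbb Ee^{z_j}\le2$. The second follows from (10) and $\log n\le\delta n$. Assume from now on that all these bounds hold.

*Step 2: one level.* Fix $\mathbf h\ne\mathbf 0$ and $\nu>0$. Put $E_\nu=\{j:|(\boldsymbol\Gamma\mathbf h)_j|>\nu\}$ and

$$T=T(\nu)=\Big\lceil\sum_b\psi(|h_b|/\nu)\Big\rceil+|E_{\nu/3}|.$$

Then $\mathbf h/\nu$ satisfies (7). Suppose that $T\le n$, and choose $F_i\in\mathcal F(T,\delta_i)$ with $|E_\nu\setminus F_i|\le\delta_iT$. Each index of $E_\nu$ lies in $F_0$, or in some $F_i\setminus F_{i-1}$, or outside $F_I$. Hence

$$\sum_{j\in E_\nu}z_j\le\Psi(F_0,T)+\sum_{i=1}^I\Psi(F_i,2\delta_iT)+5\delta_IT\log n\lesssim\alpha^{-1}\Big(\sqrt\delta\,T+\frac{\log n}{\sqrt\delta}\Big).\tag{12}$$

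If $T>n$, the final bound in (12) follows directly from (11) and $\|\mathbf z\|_1\le\sqrt n\|\mathbf z\|$.

*Step 3: all levels.* The set $E_\nu$ is empty for $\nu\ge\mu\|\mathbf h\|_1$. By (6), the integral of $T(\nu)$ up to that point is at most $5\|\mathbf h\|_1+3\|\boldsymbol\Gamma\mathbf h\|_1$. Integrating (12) and using $\mu\log n\le\delta$, we obtain

$$\sum_jz_j|(\boldsymbol\Gamma\mathbf h)_j|\lesssim\alpha^{-1}\sqrt\delta\,\big(\|\mathbf h\|_1+\|\boldsymbol\Gamma\mathbf h\|_1\big).$$

The vector $\mathbf g=\mathbf h-\boldsymbol\Gamma\mathbf h$ has $\|\mathbf g\|\le\sqrt\Lambda\,\|\mathbf Q\mathbf h\|$. Also $\|\boldsymbol\Gamma\mathbf h\|_1\le\|\mathbf h\|_1+\sqrt n\|\mathbf g\|$ and $\sum_jz_j|g_j|\le\|\mathbf z\|\|\mathbf g\|$. With (11), this gives

$$\sum_jz_j|h_j|\lesssim\alpha^{-1}\sqrt\delta\,\big(\|\mathbf h\|_1+\sqrt{n\Lambda}\,\|\mathbf Q\mathbf h\|\big).$$

For large $C_4$, the left side is therefore at most $\|\mathbf h\|_1+\alpha\sqrt n\|\mathbf Q\mathbf h\|$. Since $|Y_j|\le1+z_j$, (9) follows. □

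## 5. PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* Put $\theta=\eta/100$ and $\mathbf Y=\boldsymbol\Gamma\boldsymbol\xi/\theta$. Bernstein's inequality, applied to the real and imaginary parts, gives

$$\Pr[|Y_j|>x]\le4\exp\Big(-c\min\Big\{\frac{\theta^2x^2}{\tau(\Lambda-1)},\frac{\theta x}\mu\Big\}\Big)\tag{13}$$

with $c>0$ absolute. By (1), this implies (8) when $c_0$ is small and $C_0$ is large. Also $\|\boldsymbol\Gamma/\theta\|\le100/\alpha$. So (9) holds with probability at least $1-n^{-2}$. Since

$$\langle\boldsymbol\xi,\mathbf h\rangle=\theta\langle\mathbf Y,\mathbf h\rangle+\langle\mathbf Q\boldsymbol\xi,\mathbf Q\mathbf h\rangle,\tag{14}$$

this proves (3).

The proof of (2) uses only this probability bound for (9), together with

$$k\ge32\log n,\qquad\mu\le\theta^2/(32\log n).\tag{15}$$

Both inequalities follow from (1), because $k\ge\alpha n\ge\alpha/\mu$. Define

$$\mathcal H=\{\mathbf h:\|\mathbf h\|_1+\theta^{-1}\sqrt k\,\|\mathbf Q\mathbf h\|\le1\},\qquad Z=\sup_{\mathbf h\in\mathcal H}\big(\|\mathbf h_S\|_1-\tau\|\mathbf h\|_1\big).$$

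On $\mathcal H$, the first term of (14) has modulus at most $2\theta$ when (9) holds, and at most $\mu n$ always. The second has modulus at most $\theta\|\mathbf Q\boldsymbol\xi\|/\sqrt k$, and $\mathbb E\|\mathbf Q\boldsymbol\xi\|^2=k$. Therefore

$$\mathbb E\sup_{\mathcal H}|\langle\boldsymbol\xi,\mathbf h\rangle|\le2\theta+\mu/n+\theta\le4\theta.$$

Let $\varepsilon_j,\varepsilon_j'$ be independent uniform signs. For 1-Lipschitz functions $f_j:\mathbb C\to\mathbb R$, the vector contraction inequality [23] states that

$$\mathbb E\sup_{\mathcal H}\sum_j\varepsilon_jf_j(h_j)\le\sqrt2\,\mathbb E\sup_{\mathcal H}\sum_j(\varepsilon_j\,\mathrm{Re}\,h_j+\varepsilon_j'\,\mathrm{Im}\,h_j).$$

We symmetrize and then apply this inequality to the coordinates in $S$, conditionally on $S$:

$$\mathbb EZ\le2\,\mathbb E\sup_{\mathcal H}\sum_{j\in S}\varepsilon_j|h_j|\le4\sqrt2\,\mathbb E\sup_{\mathcal H}|\langle\boldsymbol\xi,\mathbf h\rangle|\le23\theta.$$

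As a function of the indicator vector of $S$, $Z$ is convex with Lipschitz constant at most $\sup_{\mathcal H}\|\mathbf h\|$. By (15), every $\mathbf h\in\mathcal H$ satisfies

$$\|\mathbf h\|^2=\|\mathbf Q\mathbf h\|^2+\langle\mathbf h,\boldsymbol\Gamma\mathbf h\rangle\le\theta^2/k+\mu\le\theta^2/(16\log n).$$

So (10) gives $Z\le24\theta$ with probability at least $1-n^{-2}$. By homogeneity, this implies (2). □

*Proof of Corollary 1.* Take $\eta=1/4$ and $\tau=c_\gamma/(\Lambda\log2\Lambda)<1/4$. Then $\tau\Lambda\log(1/\alpha)\lesssim c_\gamma\log(1/c_\gamma)$, so the first condition in (1) holds for small $c_\gamma$. If the second also holds, Theorem 1 gives (2).

Otherwise $\alpha<n^{-\gamma/C_0}\log n$, so $\log n\le(2C_0/\gamma)\log(1/\alpha)$ for large $n$. By the choice of $c_\gamma$ we can then make $\tau\Lambda\log n$ as small as we wish. Now (13) gives $\|\mathbf Y\|_\infty\le1$, and hence (9), with probability at least $1-n^{-2}$. The inequalities (15) hold for large $n$ because $\mu\le n^{-\gamma}$ and $\Lambda\le1+\mu n$. So the preceding proof again gives (2).

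In both cases $\|\mathbf h_S\|_1<\frac12\|\mathbf h\|_1$ for every non-zero null vector. Hence $\|\mathbf x+\mathbf h\|_1>\|\mathbf x\|_1$ for every $\mathbf x$ supported on $S$. This property passes to subsets, and $|S|\ge\lfloor\tau n\rfloor$ with probability at least $1/2$. A uniform set of any given size up to $\tau n$ therefore fails with probability at most $2n^{-2}$. □

*Proof of Corollary 2.* Let $\boldsymbol\Omega=\mathrm{diag}(\omega_i)$ and $\mathbf Q=(\mathbf I-\mathbf H)\boldsymbol\Omega^{-1}$. This matrix has unit columns and coherence at most $\max_{i\ne j}|H_{ij}|/(1-R)$. Theorem 1 applies with $n=N$, $\Lambda=1/(1-R)$ and $\eta=\Delta/4$.

The vector $\mathbf h=\boldsymbol\Omega\mathbf D^{\mathrm T}(\hat{\mathbf w}-\mathbf w)$ lies in $\ker\mathbf Q$, and optimality gives

$$\|\boldsymbol\Omega\mathbf o-\mathbf h\|_1-\|\boldsymbol\Omega\mathbf o\|_1\le2\|\mathbf e\|_1.$$

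The left side is at least $\|\mathbf h\|_1-2\|\mathbf h_S\|_1$. If $\mathrm{sign}(\mathbf o)=\boldsymbol\xi$, it is at least $\|\mathbf h\|_1-\|\mathbf h_S\|_1-\langle\boldsymbol\xi,\mathbf h\rangle$. By (2) and (3), each expression is at least $\frac\Delta2\|\m	hbf h\|_1$ for the corresponding value of $\Delta$. □

*Proof of Corollary 3.* Condition (1) gives $\Lambda\le2/\tau$, so $\log(1/\alpha)\lesssim\log(n/k)$. For large $C$, the Gaussian vector $\mathbf Y=4\mathbf Q^{\mathrm T}\mathbf e/\lambda$ therefore satisfies the hypotheses of Lemma 3. Put $\mathbf h=\hat{\mathbf x}-\mathbf x$. Optimality, followed by (9) and (2), gives

$$\tfrac12\|\mathbf Q\mathbf h\|^2\le\langle\mathbf e,\mathbf Q\mathbf h\rangle+\lambda\big(2\|\mathbf h_S\|_1-\|\mathbf h\|_1\big)\le51\lambda\sqrt k\,\|\mathbf Q\mathbf h\|-\tfrac\lambda4\|\mathbf h\|_1.$$

Hence $\|\mathbf Q\mathbf h\|\le102\lambda\sqrt k$ and $\|\mathbf h\|_1\lesssim\lambda k$. Finally, $\mathbf h=\boldsymbol\Gamma\mathbf h+\mathbf Q^{\mathrm T}\mathbf Q\mathbf h$ gives $\|\mathbf h\|_\infty\le\mu\|\mathbf h\|_1+\|\mathbf Q\mathbf h\|$. □
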